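# Sharp Robust Necessary Optimality Conditions for Non-Lipschitz Uncertain Multiobjective Optimization under One-Point Growth Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies uncertain multiobjective optimization problems on a Banach space, with arbitrary uncertainty sets and real-valued data that need not be Lipschitz, or even continuous, in the decision variable. We replace the uniform Lipschitz assumption in the Fritz John rule of Wang, Li and Feng by an upper bound on the growth of the worst-case functions at the reference point. Two numbers $\kappa,\delta\in[0,+\infty]$ are attached to this growth. Finiteness of $\kappa$ is weaker than calmness from above. When it holds, a local robust weakly efficient solution satisfies Fritz John conditions without singular terms, formed from limits of scenario supergradients of norm at most $\kappa$. The limits can also be confined to any prescribed system of convex majorants. Without a growth assumption, the Fritz John residual formed from all bounded limits is at most $\delta$. In every Banach space of dimension at least two, both numbers are best possible for every prescribed nondecreasing growth bound. For finite $\kappa$, weak and strong KKT conditions follow under qualification conditions of Mangasarian–Fromovitz type.

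**Keywords** Robust necessary optimality conditions · Uncertain multiobjective optimization · Non-Lipschitz data · Calmness · Mean value inequality

**Mathematics Subject Classification** 90C46 · 90C29 · 49J52 · 90C34

## 1 Introduction

Robust multiobjective optimization evaluates each objective and each constraint in its worst scenario [2]. The resulting worst-case functions are seldom known explicitly, so a useful necessary optimality condition should be written in terms of the individual scenarios. The basic conditions are of Fritz John (FJ) type. Qualification conditions turn them into weak Karush–Kuhn–Tucker (WKKT) conditions, in which some objective has a positive multiplier, or strong (SKKT) conditions, in which every objective does.

Chuong [4, 5] obtained such conditions for nonsmooth nonconvex problems under compactness assumptions on the uncertainty sets or their nearly active parts. Wang, Li and Feng [20, Theorem 3.1] removed compactness and continuity in the uncertain parameter in an arbitrary Banach space. They used the compactification method of Correa, Hantoute and López [8]. Mordukhovich and Nghia [15] had treated suprema over arbitrary index sets in Asplund spaces. Like Clarke's supremum rule [6, Theorem 2.8.2] and the recent work [13], these results require the scenario functions to be Lipschitz with a common rank. This excludes even $f(x,u)=ux-u^2$, $u\in\mathbb R$, whose worst-case function is $x^2/4$.

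Other approaches rely on convexity [3] or equi-differentiability [1]. The closest results for general nonconvex data are those of Ledyaev and Treiman [12] on sub- and supergradients of envelopes, and of Pérez-Aros [16] on suprema of lower semicontinuous functions in Asplund spaces. The fuzzy estimates in [16] place no bound on the individual subgradients, and passing to the limit in them produces singular terms. Large subgradients may also cancel, so that the estimates accept plainly nonoptimal points (Example 3.2). This raises two questions. Which assumption is really needed for an FJ rule built from bounded limits alone? And how large must those limits be allowed to be?

We answer these questions in terms of the function $\omega(r)$ that measures the largest increase of the worst-case functions within distance $r$ of a solution. It determines two numbers $\kappa(\omega)$ and $\delta(\omega)$, defined in (3). Finiteness of $\kappa(\omega)$ requires a linear upper bound only on a sequence of increasingly thick annuli around the solution. Under this assumption, Theorem 3.1 gives FJ conditions with limits of norm at most $\kappa(\omega)$, for arbitrary real-valued scenario functions on any Banach space. Theorem 3.2 makes no growth assumption and bounds the FJ residual by $\delta(\omega)$. Theorem 4.1 shows that, in dimension at least two, neither number can be lowered for any prescribed nondecreasing growth bound.

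Theorem 3.1 also confines the limits to any chosen system of convex majorants, which strengthens the conclusion even for Lipschitz data. For calm, Hadamard directionally differentiable worst-case functions, the resulting conditions characterize first-order stationarity. The theorem of [20] is recovered when its outer limit is taken along nets. With sequences, as it is defined in [20], that theorem is false (Example 3.1).

Our main tool is a variant of Zagrodny's approximate mean value theorem [21]. Penalizing the distance to a segment and applying a variational principle is a standard method for such results; see also [7]. Hamamdjiev and Ivanov [11] used a Lipschitz auxiliary function of the same kind as ours to bound the norm of the subgradient. Our variant keeps the supergradient near a prescribed convex set. The majorants are a relaxed form of Pshenichnyi's upper convex approximations [17], and the idea of using all of them comes from the exhaustive families of Demyanov and Rubinov [9]. In finite dimensions, it is known that one-sided calmness yields a bounded limiting subgradient [18, Proposition 8.32].

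Section 2 fixes the notation and introduces the growth numbers. Section 3 proves the FJ conditions and compares them with earlier ones, and Sect. 4 establishes their sharpness. Section 5 derives WKKT and SKKT conditions. Section 6 concludes.

## 2 Preliminaries

Let $X\ne\{0\}$ be a real Banach space with dual $X^*$. We write $B(x,r)$ for the open ball, $B^*$ for the closed unit ball of $X^*$, and $\operatorname{cl}^*\operatorname{co}$ for the weak\* closed convex hull. Distances are taken in norm, and the distance to the empty set is $+\infty$. The support function of $S\subseteq X^*$ is $\sigma_S(h):=\sup_{x^*\in S}\langle x^*,h\rangle$. The symbols $\partial$ and $\widehat\partial$ denote the Clarke and Fréchet subdifferentials [6, 14]. For continuous convex functions, both equal the convex subdifferential.

**Lemma 2.1** [10] *Let $A\subseteq X$ be closed, and let $\chi:A\to\mathbb R$ be upper semicontinuous (u.s.c.) and bounded above. For all $b\in A$ and $\gamma>0$, there is $z\in A$ such that $\chi(z)\ge\chi(b)$ and $z$ maximizes $\chi-\gamma\|\cdot-z\|$ on $A$.*

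For $\phi:X\to\mathbb R$, let $\bar\phi(x):=\inf_{r>0}\sup_{B(x,r)}\phi$ be its u.s.c. regularization. It equals $\phi$ when $\phi$ is u.s.c. A continuous upper bound for $\phi$ on an open set also bounds $\bar\phi$ there. In the spirit of [19], we use a single property of supergradients.

**Definition 2.1** A multifunction $\partial^+\phi:X\rightrightarrows X^*$ is an *admissible superdifferential* of $\phi$ if the following holds. Whenever $p:X\to\mathbb R$ is convex and Lipschitz, $\bar\phi-p$ has a finite local maximum at $z$, and $\gamma>0$, there are $y,y'\in B(z,\gamma)$ and $y^*\in\partial^+\phi(y)$ with
$$|\bar\phi(y)-\bar\phi(z)|<\gamma,\qquad \operatorname{dist}(y^*,\partial p(y'))<\gamma .$$

**Proposition 2.1** *The following are admissible superdifferentials of $\phi$. They are taken to be empty where $\bar\phi=+\infty$.*

- (a) *$-\partial(-\bar\phi)$, for every $X$ and $\phi$. This equals $\partial\phi$ if $\phi$ is locally Lipschitz.*
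- (b) *$-\widehat\partial(-\bar\phi)$, if $X$ is Asplund.*
- (c) *$\{\nabla\phi\}$, if $\phi$ is u.s.c. and Gâteaux differentiable.*

**Proof** Near $z$, the function $-\bar\phi$ is finite and lower semicontinuous, and $-\bar\phi+p$ has a local minimum at $z$. Fermat's rule and the sum rule with one Lipschitz term [6, Sects. 2.4 and 2.9] give $0\in\partial(-\bar\phi)(z)+\partial p(z)$. This proves (a). Assertion (b) is the semi-Lipschitzian fuzzy sum rule [14, Theorem 2.33] for the same two functions. In case (c), $\langle\nabla\phi(z),h\rangle\le p'(z;h)$ for all $h$, so $\nabla\phi(z)\in\partial p(z)$. □

We consider the problem
$$(\mathrm{UMP})\qquad \min_{x\in X}\ \big(f_1(x,u_1),\dots,f_l(x,u_l)\big)\quad\text{s.t.}\quad g_i(x,v_i)\le0,\ i\in I.$$
Here $f_k:X\times U_k\to\mathbb R$, $k\in K:=\{1,\dots,l\}$, and $g_i:X\times V_i\to\mathbb R$, $i\in I:=\{1,\dots,m\}$, are arbitrary functions, and $U_k,V_i$ are arbitrary nonempty sets. The worst-case functions and the robust feasible set are
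$$F_k(x):=\sup_{u\in U_k}f_k(x,u),\qquad G_i(x):=\sup_{v\in V_i}g_i(x,v),\qquad C:=\{x:G_i(x)\le0,\ i\in I\}.$$
Throughout, $\bar x$ is a point of $C$ at which all $F_k$ are finite.

**Definition 2.2** The point $\bar x$ is a *local robust weakly efficient solution* of (UMP), written $\bar x\in\operatorname{loc}S^w$, if some neighborhood of $\bar x$ contains no $x\in C$ with $F_k(x)<F_k(\bar x)$ for all $k\in K$.

Let $I(\bar x)$ be the set of $i\in I$ such that $G_i$ takes positive values in every neighborhood of $\bar x$. Let $J$ be the disjoint union of $K$ and $I(\bar x)$. For $j\in J$, the triple $(\varphi_j,T_j,\Phi_j)$ stands for the corresponding $(f_k,U_k,F_k)$ or $(g_i,V_i,G_i)$. Put
$$\psi(x):=\max_{j\in J}\{\Phi_j(x)-\Phi_j(\bar x)\},\qquad \omega(r):=\sup_{\|h\|\le r}\psi(\bar x+h)\in[0,+\infty].\tag{1}$$
We call $\omega$ the *growth function* at $\bar x$. A point $x$ near $\bar x$ with $\psi(x)<0$ is feasible and improves every objective. Hence
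$$\bar x\in\operatorname{loc}S^w\ \Longrightarrow\ \psi\ge0\ \text{near }\bar x.\tag{2}$$

**Definition 2.3** For a nondecreasing function $\omega:(0,\infty)\to[0,+\infty]$, set
$$\kappa(\omega):=\sup_{\Lambda>1}\ \liminf_{r\downarrow0}\ \sup_{r/\Lambda\le s\le r}\frac{\omega(s)}s,\qquad
\delta(\omega):=\inf_{\Lambda>1}\ \liminf_{\substack{r\downarrow0\\ \omega(r)\le\Lambda r}}\ \inf_{r/\Lambda\le s\le r}\frac{\omega(s)}{r+s}.\tag{3}$$
The second lower limit is $+\infty$ if $\omega(r)>\Lambda r$ for all small $r$.

**Remark 2.1**

- (i) Both numbers depend only on the values of $\omega$ near $0$, and both are monotone in $\omega$.
- (ii) The functions $\Phi_j$ are *calm from above* at $\bar x$ if $\limsup_{r\downarrow0}\omega(r)/r<\infty$. This holds for uniformly Lipschitz data and implies $\kappa(\omega)<\infty$. The latter condition is strictly weaker. Take $r_n=2^{-n^2}$ and $\omega(s)=\max\{s,nr_n\}$ for $r_n\le s<r_{n-1}$. Then $\omega(r_n)/r_n=n$. However, $\omega(s)=s$ on $[nr_n,r_{n-1})$ and $r_{n-1}/(nr_n)\to\infty$, so $\kappa(\omega)=1$.
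- (iii) If $\kappa(\omega)<\infty$, then $\delta(\omega)=0$. Indeed, the choice $s=r/\Lambda$ gives $\delta(\omega)\le(\kappa(\omega)+1)/\Lambda$ for every $\Lambda>\kappa(\omega)+1$.

**Definition 2.4** A family $(S_j)_{j\in J}$ of nonempty weak\* compact convex subsets of $X^*$ is a *majorant system* at $\bar x$ if
$$\liminf_{r\downarrow0}\ \frac1r\ \max_{j\in J}\ \sup_{\|h\|\le r}\big\{\Phi_j(\bar x+h)-\Phi_j(\bar x)-\sigma_{S_j}(h)\big\}=0.\tag{4}$$

**Lemma 2.2** *For $L\in[0,\infty)$, the sets $S_j=LB^*$ form a majorant system if and only if $L\ge\kappa(\omega)$. Consequently, a majorant system exists if and only if $\kappa(\omega)<\infty$.*

**Proof** For these sets, the maximum in (4) equals $E(r):=\sup_{0\le s\le r}\{\omega(s)-Ls\}\ge0$.

Suppose that $E(r_n)/r_n\to0$ with $r_n\downarrow0$. For every $\Lambda>1$, we have $\omega(s)/s\le L+\Lambda E(r_n)/r_n$ on $[r_n/\Lambda,r_n]$. Thus $\kappa(\omega)\le L$.

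Conversely, let $\kappa(\omega)\le L$. For each $n\ge2$ there is $r_n<1/n$ with $\omega(s)\le(L+1/n)s$ on $[r_n/n,r_n]$. By monotonicity, $\omega(s)\le(L+1)r_n/n$ for $s\le r_n/n$. Hence $E(r_n)\le(L+1)r_n/n$.

The last assertion follows because (4) is preserved when the sets $S_j$ are enlarged. □

## 3 A Lipschitz-Free Study of Optimality Conditions

This section establishes robust necessary optimality conditions for (UMP) from the growth function alone. For each $j\in J$ and $t\in T_j$, fix an admissible superdifferential $\partial_1^+\varphi_j(\cdot,t)$ of $\varphi_j(\cdot,t)$. One always exists by Proposition 2.1(a). Let $\bar\varphi_j(\cdot,t)$ be the u.s.c. regularization in the decision variable.

For a nonempty weak\* compact convex set $S\subseteq X^*$, define
$$D\varphi_j(\bar x;S):=\bigcap_{\varepsilon>0}\operatorname{cl}^*\left\{y^*\in\partial_1^+\varphi_j(y,t):\ \begin{aligned}&t\in T_j,\ \ y\in B(\bar x,\varepsilon),\ \ \operatorname{dist}(y^*,S)<\varepsilon,\\&|\bar\varphi_j(y,t)-\Phi_j(\bar x)|<\varepsilon\end{aligned}\right\}.\tag{5}$$
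This is a weak\* compact, possibly empty, subset of $S$. It contains every weak\* cluster point of a sequence $(y_n^*)$ such that
$$y_n^*\in\partial_1^+\varphi_j(y_n,t_n),\quad y_n\to\bar x,\quad \bar\varphi_j(y_n,t_n)\to\Phi_j(\bar x),\quad \operatorname{dist}(y_n^*,S)\to0.\tag{6}$$
Such a sequence is bounded, so it has a cluster point. The set of all bounded limits is
$$D\varphi_j(\bar x):=\bigcup_{L\ge0}D\varphi_j(\bar x;LB^*).$$

We begin with the localized mean value inequality.

**Lemma 3.1** *Let $\partial^+\phi$ be an admissible superdifferential of $\phi:X\to\mathbb R$, and let $S\subseteq\ell B^*$ be nonempty, convex and weak\* compact, where $\ell\ge0$. Let $a,b\in X$, $e\ge0$ and $\rho,R>0$ satisfy $\ell\|b-a\|+e<\rho R$. Suppose that*
$$\phi(x)\le\phi(b)+\sigma_S(x-a)+e\quad\text{for all }x\in O:=\{x:\operatorname{dist}(x,[a,b])<R\}.\tag{7}$$
*Then, for every $\beta>0$, there are $y\in O$ and $y^*\in\partial^+\phi(y)$ such that*
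$$\operatorname{dist}(y^*,S)\le\rho+\beta,\qquad \langle y^*,b-a\rangle\ge-e-\beta,\qquad \bar\phi(y)\ge\phi(b)-\ell R-\beta.$$

**Proof** We may assume that $a=0$ and $\phi(b)=0$. Choose $e'\in(e,e+\beta/2)$ with $R':=(\ell\|b\|+e')/\rho<R$, and put
$$q(x,\tau):=\sigma_S(x-\tau b)+\rho\|x-\tau b\|+(1-\tau)e',\qquad p(x):=\min_{0\le\tau\le1}q(x,\tau).$$
Since $q$ is jointly convex, $p$ is convex. Moreover, $p(b)\le q(b,1)=0$ and $p(x+h)\le p(x)+\sigma_S(h)+\rho\|h\|$. Thus $p$ is Lipschitz, and
$$\partial p(x)\subseteq S+\rho B^*\quad\text{for all }x\in X.\tag{8}$$

Consider the open set $W:=\{x:p(x)<\sigma_S(x)+e'\}$. Let $x\in W$, and let $\tau$ attain the minimum defining $p(x)$. Since $\sigma_S(x)\le\sigma_S(x-\tau b)+\tau\ell\|b\|$, we get
$$\rho\|x-\tau b\|<\tau(\ell\|b\|+e').$$
This forces $\tau>0$ and $\|x-\tau b\|<R'$. Hence
$$W\subseteq A:=\{x:\operatorname{dist}(x,[0,b])\le R'\}\subseteq O,\qquad p\ge-\ell R\ \text{ on }W.\tag{9}$$
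For the same $x$ and $\tau$, every $p^*\in\partial p(x)$ satisfies
$$\langle p^*,-\tau b\rangle\le p(x-\tau b)-p(x)\le q(x-\tau b,0)-q(x,\tau)=\tau e'.$$
Dividing by $\tau$ gives
$$\langle p^*,b\rangle\ge-e'\quad\text{for all }x\in W,\ p^*\in\partial p(x).\tag{10}$$

By (7), $\bar\phi\le\sigma_S+e$ on $O$. Therefore $\bar\phi-p$ is finite, u.s.c. and bounded above on the closed bounded set $A$. Take $\gamma>0$ with $2\gamma\le\beta$ and $4\gamma\|b\|\le\beta$. Lemma 2.1 gives $z\in A$ that maximizes $\bar\phi-p-\gamma\|\cdot-z\|$ on $A$ and satisfies $\bar\phi(z)-p(z)\ge\bar\phi(b)-p(b)\ge0$. Then
$$p(z)\le\bar\phi(z)\le\sigma_S(z)+e<\sigma_S(z)+e'.$$
So $z\in W\subseteq\operatorname{int}A$, and $z$ is an unconstrained local maximizer.

Apply Definition 2.1 to $p+\gamma\|\cdot-z\|$ with a sufficiently small tolerance, and use the convex sum rule. We obtain $y,y'\in W$, $y^*\in\partial^+\phi(y)$ and $p^*\in\partial p(y')$ with
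$$\|y^*-p^*\|<2\gamma,\qquad \bar\phi(y)>\bar\phi(z)-\gamma\ge p(z)-\gamma.$$
The three assertions follow from (8), (10) and (9), respectively. □

**Proposition 3.1** *Let $(S_j)_{j\in J}$ be a majorant system at $\bar x$. Let $d$ be a unit vector with $\liminf_{\tau\downarrow0}\psi(\bar x+\tau d)/\tau\ge0$. Then there are $j\in J$ and sequences satisfying (6) with $S=S_j$ and $\liminf_n\langle y_n^*,d\rangle\ge0$. In particular, $\langle x^*,d\rangle\ge0$ for some $x^*\in D\varphi_j(\bar x;S_j)$.*

**Proof** Choose $\ell$ with $S_j\subseteq\ell B^*$ for all $j$. By (4) and the assumption on $d$, there are $r_n\downarrow0$ and $\eta_n\in(0,1/2)$, with $\eta_n\to0$, such that
$$\Phi_j(\bar x+h)\le\Phi_j(\bar x)+\sigma_{S_j}(h)+\eta_n^2r_n\qquad(j\in J,\ \|h\|\le r_n)\tag{11}$$
and $\psi(\bar x+\tau d)>-\eta_n\tau$ for $0<\tau\le r_n$.

Put $b_n:=\bar x+\eta_nr_nd$, so that $\psi(b_n)>-\eta_n^2r_n$. After passing to a subsequence, there are a fixed $j\in J$ and $t_n\in T_j$ with
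$$\varphi_j(b_n,t_n)>\Phi_j(\bar x)-\eta_n^2r_n.\tag{12}$$
Apply Lemma 3.1 to $\phi=\varphi_j(\cdot,t_n)$ and $S=S_j$ with
$$a=\bar x,\quad b=b_n,\quad e=2\eta_n^2r_n,\quad R=r_n/2,\quad \rho=2(\ell+1)\eta_n,\quad \beta=\eta_n^2r_n.$$
Because $\eta_n<1/2$, we have $\ell\|b-a\|+e<\rho R$ and $O\subseteq B(\bar x,r_n)$. Inequality (7) follows from (11) and (12). We obtain $y_n\in B(\bar x,r_n)$ and $y_n^*\in\partial_1^+\varphi_j(y_n,t_n)$ with
$$\operatorname{dist}(y_n^*,S_j)\le2(\ell+1)\eta_n+\eta_n^2r_n,\qquad \langle y_n^*,d\rangle\ge-3\eta_n.$$
The last assertion of the lemma, together with (11) and (12), gives $|\bar\varphi_j(y_n,t_n)-\Phi_j(\bar x)|\le(\ell+1)r_n$. Thus (6) holds. □

We can now state the main result. In (13), terms with zero multiplier are omitted, and the sets in the remaining terms are asserted to be nonempty.

**Theorem 3.1** *Let $\bar x\in\operatorname{loc}S^w$ and $\kappa(\omega)<\infty$. Let $(S_j)_{j\in J}$ be any majorant system at $\bar x$, for instance $S_j=\kappa(\omega)B^*$. Then there are $\theta_k\ge0$, $k\in K$, and $\lambda_i\ge0$, $i\in I$, with $\sum_k\theta_k+\sum_i\lambda_i=1$ and $\lambda_i=0$ for $i\notin I(\bar x)$, such that*
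$$0\in\sum_{k\in K}\theta_k\operatorname{cl}^*\operatorname{co}Df_k(\bar x;S_k)+\sum_{i\in I(\bar x)}\lambda_i\operatorname{cl}^*\operatorname{co}Dg_i(\bar x;S_i),\tag{13}$$
$$\lambda_i\sup_{v\in V_i}g_i(\bar x,v)=0,\qquad i\in I.\tag{14}$$

**Proof** The balls $\kappa(\omega)B^*$ form a majorant system by Lemma 2.2. For any majorant system, put
$$Q_j:=\operatorname{cl}^*\operatorname{co}D\varphi_j(\bar x;S_j)\subseteq S_j,\qquad Q:=\operatorname{co}\bigcup_{j\in J}Q_j.\tag{15}$$
The set $Q$ is the convex hull of finitely many weak\* compact convex sets, so it is weak\* compact. By (2), Proposition 3.1 applies to every unit vector. Hence $Q\ne\emptyset$ and $\sigma_Q\ge0$ on $X$, and the separation theorem gives $0\in Q$. Writing $0$ as a convex combination of points of the nonempty sets $Q_j$ yields (13).

Let $i\in I(\bar x)$. Since $G_i$ is positive at points arbitrarily close to $\bar x$, we have $0\le-G_i(\bar x)\le\omega(r)$ for all $r>0$. Finiteness of $\kappa(\omega)$ implies $\omega(r)\to0$ as $r\downarrow0$. Thus $G_i(\bar x)=0$, which proves (14). □

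The next theorem also covers the case $\kappa(\omega)=\infty$.

**Theorem 3.2** *Every $\bar x\in\operatorname{loc}S^w$ satisfies*
$$\operatorname{dist}\Big(0,\ \operatorname{cl}^*\operatorname{co}\Big[\bigcup_{k\in K}Df_k(\bar x)\cup\bigcup_{i\in I(\bar x)}Dg_i(\bar x)\Big]\Big)\le\delta(\omega).\tag{16}$$

**Proof** We may assume that $\delta(\omega)<\infty$. Denote the closed convex hull in (16) by $P$. Fix $\alpha>\delta(\omega)$, $\eta\in(0,1)$ and a unit vector $d$. By (3), there are $\Lambda>1$, $r_n\downarrow0$ and $s_n\in[r_n/\Lambda,r_n]$ with
$$\omega(r_n)\le\Lambda r_n,\qquad \omega(s_n)\le\alpha(r_n+s_n).$$
Put $a_n:=\bar x-(1-\eta)s_nd$, $b_n:=\bar x+(1-\eta)r_nd$ and $\ell:=\Lambda^2/\eta$. We claim that
$$\psi(x)\le\ell\|x-a_n\|+\alpha(r_n+s_n)\quad\text{for all }x\in B(\bar x,r_n).\tag{17}$$
This is clear if $\|x-\bar x\|\le s_n$. Otherwise $\|x-a_n\|\ge\eta s_n\ge\eta r_n/\Lambda$, and so $\psi(x)\le\Lambda r_n\le\ell\|x-a_n\|$.

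By (2), after passing to a subsequence, there are a fixed $j\in J$ and $t_n\in T_j$ with $\varphi_j(b_n,t_n)\ge\Phi_j(\bar x)-\eta r_n$. Apply Lemma 3.1 to $\varphi_j(\cdot,t_n)$ and $S=\ell B^*$ with $a=a_n$, $b=b_n$ and
$$e=(\alpha+\eta)(r_n+s_n),\qquad R=\beta=\eta r_n,\qquad \rho=2(\ell+\alpha+1)/\eta.$$
Here $\ell\|b-a\|+e<2(\ell+\alpha+1)r_n=\rho R$ and $O\subseteq B(\bar x,r_n)$, so (7) follows from (17). Since $b_n-a_n=(1-\eta)(r_n+s_n)d$, we obtain $y_n\in B(\bar x,r_n)$ and $y_n^*\in\partial_1^+\varphi_j(y_n,t_n)$ with
$$\|y_n^*\|\le\ell+\rho+\eta r_n,\qquad \langle y_n^*,d\rangle\ge-\frac{\alpha+2\eta}{1-\eta},$$
$$-(\ell+2)\eta r_n\le\bar\varphi_j(y_n,t_n)-\Phi_j(\bar x)\le\Lambda r_n.$$
The numbers $\ell$ and $\rho$ do not depend on $n$, so (6) holds with $S=(\ell+\rho)B^*$. Taking a cluster point shows that $P\neq\emptyset$ and $\sigma_P(d)\ge-(\alpha+2\eta)/(1-\eta)$.

Let $\eta\downarrow0$ and $\alpha\downarrow\delta(\omega)$. Then the weak\* closed convex set $P+\delta(\omega)B^*$ has a nonnegative support function, so it contains $0$. □

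In separable spaces and in reflexive spaces, among others, sequences suffice.

**Corollary 3.1** *Let the assumptions of Theorem 3.1 hold, and let $B^*$ be weak\* sequentially compact. Then the theorem remains true when each $D\varphi_j(\bar x;S_j)$ is replaced by the set of weak\* limits of sequences satisfying (6) with $S=S_j$. If $\dim X<\infty$, then $0$ is a convex combination of at most $\dim X+1$ such limits.*

**Proof** Take a weak\* convergent subsequence in Proposition 3.1 and repeat the separation argument. In finite dimensions, the compact set (5) consists exactly of the sequential limits, and its convex hull is closed. Carathéodory's theorem gives the last assertion. □

We next recover [20, Theorem 3.1]. Suppose that $T_j$ is completely regular, with Stone–Čech compactification $\mathfrak T_j$. Following [8, 20], put
$$\hat\varphi_j(x,\mu):=\limsup_{t\to\mu,\ t\in T_j}\varphi_j(x,t),\qquad \mathfrak T_j(\bar x):=\{\mu\in\mathfrak T_j:\hat\varphi_j(\bar x,\mu)=\Phi_j(\bar x)\},$$
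where $t=\mu$ is allowed. Let $\bar\partial_1\hat\varphi_j(\bar x,\mu)$ be the weak\* closed convex hull of all weak\* limits of *nets* $y_\nu^*\in\partial_1\hat\varphi_j(y_\nu,\mu_\nu)$ with $(y_\nu,\mu_\nu)\to(\bar x,\mu)$.

**Corollary 3.2** *Let $\bar x\in\operatorname{loc}S^w$. Suppose that each $\Phi_j$ is finite and each family $\varphi_j(\cdot,t)$, $t\in T_j$, is uniformly locally Lipschitz on $X$. Then the conclusion of Theorem 3.1 holds with $D\varphi_j(\bar x;S_j)$ replaced by $\bigcup_{\mu\in\mathfrak T_j(\bar x)}\bar\partial_1\hat\varphi_j(\bar x,\mu)$.*

**Proof** The function $\hat\varphi_j(x,\cdot)$ is an upper limit, so it is u.s.c., and its supremum is $\Phi_j(x)$. The Lipschitz inequalities pass to upper limits. Hence each $\hat\varphi_j(\cdot,\mu)$ is either identically $-\infty$, in which case we discard it, or finite with the original local ranks.

Let $L$ be a common rank near $\bar x$. Apply Theorem 3.1 to the families $\hat\varphi_j$, with the Clarke subdifferential and $S_j=LB^*$. It suffices to show that
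$$D\hat\varphi_j(\bar x;LB^*)\subseteq\bigcup_{\mu\in\mathfrak T_j(\bar x)}\bar\partial_1\hat\varphi_j(\bar x,\mu).\tag{18}$$
A point $x^*$ of the left side is the weak\* limit of a net $y_\nu^*\in\partial_1\hat\varphi_j(y_\nu,\mu_\nu)$ with $y_\nu\to\bar x$ and $\hat\varphi_j(y_\nu,\mu_\nu)\to\Phi_j(\bar x)$. Along a subnet, $\mu_\nu\to\mu\in\mathfrak T_j$, so $x^*\in\bar\partial_1\hat\varphi_j(\bar x,\mu)$. The common rank gives $\hat\varphi_j(\bar x,\mu_\nu)\to\Phi_j(\bar x)$. Upper semicontinuity then yields $\mu\in\mathfrak T_j(\bar x)$. □

For directionally differentiable worst-case functions, the freedom to choose the majorants makes Theorem 3.1 exact at first order.

**Corollary 3.3** *Let $\bar x\in C$. Suppose that the functions $\Phi_j$ are calm from above at $\bar x$ and have Hadamard directional derivatives*
$$\Phi_j'(\bar x;d)=\lim_{\tau\downarrow0,\ d'\to d}\frac{\Phi_j(\bar x+\tau d')-\Phi_j(\bar x)}\tau\in\mathbb R\qquad(d\in X).$$
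*Then the conclusion of Theorem 3.1 holds for every majorant system if and only if $\max_{j\in J}\Phi_j'(\bar x;d)\ge0$ for all $d\in X$.*

**Proof** The proof of Theorem 3.1 uses optimality only to verify the assumption on $d$ in Proposition 3.1. This gives sufficiency.

Conversely, suppose that $\Phi_j'(\bar x;d)<-\alpha<0$ for some unit vector $d$ and all $j$. There are $\ell\ge0$ and $\eta\in(0,1/2)$ such that $\psi(\bar x+h)\le\ell\|h\|$ for $\|h\|<\eta$, and
$$\psi(\bar x+h)\le-\alpha\tau\quad\text{whenever }0<\tau<\eta\text{ and }\|h-\tau d\|<\eta\tau.$$
Put $M:=\ell+(\ell+\alpha)/\eta$ and $\pi(h):=\inf_{\tau\ge0}\{M\|h-\tau d\|-\alpha\tau\}$. This function is sublinear and satisfies $-\alpha\|h\|\le\pi(h)\le M\|h\|$. Thus $\pi=\sigma_S$ for a nonempty weak\* compact convex set $S$. Since $\pi(d)\le-\alpha$, we have $0\notin S$.

Let $\|h\|<\eta/2$ and $\tau\ge0$. If $\|h-\tau d\|<\eta\tau$, then $0<\tau\le2\|h\|<\eta$, and so $\psi(\bar x+h)+\alpha\tau\le0$. Otherwise,
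$$\psi(\bar x+h)+\alpha\tau\le\ell\|h-\tau d\|+(\ell+\alpha)\tau\le M\|h-\tau d\|.$$
Hence $\psi(\bar x+h)\le\sigma_S(h)$, and the sets $S_j=S$ form a majorant system. For this system, the right side of (13) lies in $S$ and cannot contain $0$. □

**Remark 3.1** These results relate to earlier work as follows.

- (i) Theorem 3.1 is strictly stronger than Corollary 3.2 even without uncertainty. For $f(x)=-|x|$ on $\mathbb R$, the condition of Corollary 3.2 holds at the nonoptimal point $0$. Condition (13) fails there for the majorant $S=\{1\}$.
- (ii) Since $Q_j\subseteq S_j$, condition (13) contains the multiplier rule for upper convex approximations. In particular, it contains the classical rule when the $\Phi_j$ are Fréchet differentiable at $\bar x$. It adds that the vectors in that rule are generated by nearly worst scenarios.
- (iii) In the setting of Corollary 3.3 with $\dim X<\infty$, the conditions of Theorem 3.1 together are equivalent to $0\in\widehat\partial\psi(\bar x)$. They then imply every condition obtained from an upper estimate of this subdifferential, including the estimates of [15, 16] where these apply. Outside this setting, we claim no implication between our conditions and the nonconvex estimates of those papers.

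The following example explains why nets are needed in Corollary 3.2.

**Example 3.1** Let $X=\mathbb R$, $l=m=1$, $g\equiv-1$, $U=\{1,2,\dots\}$ with the discrete topology, and
$$f(x,n)=\max\{-x-2^{-n},\ 2^{-n}-|x-2^{1-n}|\}.$$
These functions are Lipschitz of rank $1$. We have $F(0)=0$ and $F(x)\ge-x$. Moreover, $f(\cdot,n)\ge0$ on $[2^{-n},3\cdot2^{-n}]$, and these intervals cover $(0,3/2]$. Hence $0\in\operatorname{loc}S^w$.

Since $f(0,n)=-2^{-n}$, the active points of the Stone–Čech compactification are exactly those outside $U$. At each of them, $\hat f(x,\mu)=\lim_nf(x,n)=-x$. Every convergent sequence in this compactification is eventually constant. The sequential definition [20, (1)] therefore gives the set $\{-1\}$ at every active $\mu$, and [20, Theorem 3.1] would assert $0\in\{-1\}$. The convergent subsequence of indices used in its proof must be replaced by a subnet.

In contrast, $\partial_1f(2^{1-n},n)=[-1,1]$ and $f(2^{1-n},n)\to0$. Thus $Df(0;[-1,1])=[-1,1]$, and every point of this set is a sequential limit, in agreement with Corollary 3.1.

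The next example shows the effect of discarding unbounded gradients.

**Example 3.2** Let $X=\mathbb R^2$, $l=m=1$, $g\equiv-1$, $U=\{u\in\mathbb R:|u|\ge1\}$, and
$$f(x,u)=x_1-|u|^{-1}\sin^2\xi,\qquad \xi:=|u|x_1+u^3x_2.$$
Then $F(x)=x_1$, so $\bar x=0$ is not a solution. We have $\nabla_xf(x,u)=(1-\sin2\xi,\ -u|u|\sin2\xi)$. The family is not uniformly Lipschitz near $0$, so the results of [15, 20] do not apply.

At $x=(\pi/(4n),0)$, the scenarios $u=\pm n$ have the same value, which tends to $F(0)$. Their gradients $(0,\mp n^2)$ have average $0$. Hence $0$ belongs to the fuzzy upper estimate of $\widehat\partial F(0)$ in [16, Theorem 3.8], and that estimate does not exclude $\bar x$.

Now consider bounded gradients at points tending to $0$. Along a subsequence, either $u$ stays bounded and $\xi\to0$, or $|u|\to\infty$ and $\sin2\xi\to0$. Thus $Df(0)\subseteq\{1\}\times\mathbb R$. Since $\kappa(\omega)=1$ and $\delta(\omega)=0$, Theorems 3.1 and 3.2 both exclude $\bar x$.

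## 4 Sharpness of the Growth Conditions

We now show that the two numbers in (3) are exact. In this section, $\partial^+$ is the superdifferential of Proposition 2.1(a). The problems constructed have one objective $f$ and the constraint $g\equiv-1$.

**Theorem 4.1** *Let $\dim X\ge2$, and let $\Omega:(0,\infty)\to[0,+\infty]$ be nondecreasing.*

- (i) *If $0\le L<\kappa(\Omega)$, there is a problem with uniformly Lipschitz scenario functions such that $0\in\operatorname{loc}S^w$, $\omega\le\Omega$ near $0$, and $0\notin\operatorname{cl}^*\operatorname{co}Df(0;LB^*)$.*
- (ii) *If $0<\alpha<\delta(\Omega)$, there is a problem in which each scenario function is Lipschitz such that $0\in\operatorname{loc}S^w$, $\omega\le\Omega$ near $0$, and $\operatorname{dist}(0,\operatorname{cl}^*\operatorname{co}Df(0))\ge\alpha$.*

**Proof** *Step 1: the scenario functions.* Take an Auerbach basis of a two-dimensional subspace and extend its coordinate functionals by the Hahn–Banach theorem. This gives unit vectors $d,w\in X$ and $d^*,w^*\in X^*$ with
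$$\langle d^*,d\rangle=\langle w^*,w\rangle=1,\qquad \langle d^*,w\rangle=\langle w^*,d\rangle=0.$$
Put $\gamma_\pm(x):=\inf_{t\ge0}\|x\pm tw\|$, the distance to the closed ray $\mp\mathbb R_+w$. Then
$$\max\{\pm\langle w^*,x\rangle,\ |\langle d^*,x\rangle|\}\le\gamma_\pm(x)\le\|x\|,\qquad \gamma_\pm(x\mp\tau w)\le\gamma_\pm(x)\quad(\tau\ge0).\tag{19}$$
Let $c>1$ and $\alpha,N,H,\rho>0$ satisfy $H>(N+\alpha)c\rho$. Define
$$\chi^\pm(x):=\pm N\langle w^*,x\rangle-\frac N{c-1}\max\{c\rho-\gamma_\pm(x),0\},\qquad
\phi^\pm(x):=\min\{H-\alpha\langle d^*,x\rangle,\ \chi^\pm(x)\}.$$
The functions $\phi^\pm$ are Lipschitz of rank $\max\{\alpha,Nc/(c-1)\}$. They have the following properties.

- (P1) $\phi^\pm(x)\le H+\alpha\|x\|$ for all $x$, and $\phi^\pm(x)\le N(\|x\|-\rho)$ if $\|x\|\le\rho$.
- (P2) $\phi^\pm(x)\ge0$ if $\pm\langle w^*,x\rangle\ge0$ and $c\rho\le\gamma_\pm(x)\le H/\alpha$.
- (P3) If $y^*\in\partial\phi^\pm(y)$ and $\|y^*\|<N$, then $\langle y^*,d\rangle\le-\alpha(1-\|y^*\|/N)$.

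The first two follow directly from (19). To prove (P3), suppose first that $\gamma_\pm(y)\le c\rho$. Then
$$\chi^\pm(y)\le Nc\rho<H-\alpha c\rho\le H-\alpha\langle d^*,y\rangle,$$
so $\phi^\pm=\chi^\pm$ near $y$. By (19), $\chi^\pm(x\mp\tau w)\le\chi^\pm(x)-N\tau$ for all $x$ and $\tau\ge0$. Hence $\langle y^*,\mp w\rangle\le-N$, contrary to $\|y^*\|<N$.

Therefore $\gamma_\pm(y)>c\rho$, and near $y$ the function $\phi^\pm$ is the minimum of two affine functions. It follows that $y^*=-(1-\tau)\alpha d^*\pm\tau Nw^*$ for some $\tau\in[0,1]$. Now $\tau N=|\langle y^*,w\rangle|\le\|y^*\|$ and $\langle y^*,d\rangle=-(1-\tau)\alpha$. This proves (P3).

*Step 2: the problem.* Suppose that $c>1$ and $\alpha,r_0>0$ are given. Suppose also that, for each $r\in(0,r_0]$, there are positive numbers $\rho_r,N_r,H_r$ with
$$\rho_r\le r,\qquad H_r\ge c\alpha r,\qquad H_r>(N_r+\alpha)c\rho_r,\qquad H_r+\alpha s\le\Omega(s)\quad(\rho_r\le s\le r_0).\tag{20}$$
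Let $\phi_r^\pm$ be the corresponding functions of Step 1. Take $U:=\{0\}\cup((0,r_0]\times\{+,-\})$ and
$$f(x,0):=-\alpha\langle d^*,x\rangle,\qquad f(x,(r,\pm)):=\phi_r^\pm(x).$$
The last inequality of (20), with $r=s$, gives $\alpha s\le\Omega(s)$ for $s\le r_0$. Together with (P1) and (20), this shows that $F(0)=0$ and $F(x)\le\Omega(\|x\|)$ for $0<\|x\|\le r_0$. Since $\Omega$ is nondecreasing, $\omega\le\Omega$ on $(0,r_0]$.

Let $0<\|x\|\le r_0$, and choose the sign so that $\pm\langle w^*,x\rangle\ge0$. Then $x\notin\mp\mathbb R_+w$, so $r:=\gamma_\pm(x)/c$ lies in $(0,r_0]$. By (20), $c\rho_r\le\gamma_\pm(x)\le H_r/\alpha$. Property (P2) gives $F(x)\ge0$. Thus $0\in\operatorname{loc}S^w$.

*Step 3: proof of* (i). Choose $L<N<N'<\kappa(\Omega)$. By (3), there are $\Lambda>1$ and $r_0>0$ such that each $r\in(0,r_0]$ admits $\rho_r\in[r/\Lambda,r]$ with $\Omega(\rho_r)\ge N'\rho_r$. Choose $\alpha>0$ small and $c>1$ close to $1$, so that
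$$N'-\alpha\Lambda>(N+\alpha\Lambda)c.$$
Put $N_r:=N$ and $H_r:=(N'-\alpha\Lambda)\rho_r$. The first three conditions of (20) hold by these choices. For $\rho_r\le s\le r_0$, monotonicity gives
$$\Omega(s)\ge\max\{\Omega(\rho_r),\Omega(\rho_s)\}\ge N'\max\{\rho_r,s/\Lambda\}\ge H_r+\alpha s.$$
Hence Step 2 applies, and the scenario functions have a common Lipschitz rank.

By (P3), every scenario subgradient of norm less than $(L+N)/2$ satisfies
$$\langle y^*,d\rangle\le-\frac{\alpha(N-L)}{2N}<0.$$
This also holds for the gradient $-\alpha d^*$ of the scenario $0$. The same bound then holds on $\operatorname{cl}^*\operatorname{co}Df(0;LB^*)$, which proves (i).

*Step 4: proof of* (ii). Choose $c>1$ with $c\alpha<\delta(\Omega)$, and an integer $n_0>\max\{2,4c\alpha\}$. By (3), for each integer $n\ge n_0$ there is $\varepsilon_n\in(0,1/n]$ such that every $r\le\varepsilon_n$ satisfies
$$\text{(A)}\ \ \Omega(r)>nr\qquad\text{or}\qquad\text{(B)}\ \ \Omega(s)\ge c\alpha(r+s)\ \text{ for all }s\in[r/n,r].$$
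We may take $(\varepsilon_n)$ decreasing. Put $r_0:=\varepsilon_{n_0}$ and $n(r):=\max\{n\ge n_0:r\le\varepsilon_n\}$. The function $n(\cdot)$ is nonincreasing, and $n(r)\to\infty$ as $r\downarrow0$. Either alternative gives
$$\Omega(r)\ge2c\alpha r\quad\text{for all }r\in(0,r_0].\tag{21}$$

Fix $r\in(0,r_0]$ and write $n=n(r)$. If (A) holds, put $\rho_r:=r$ and $H_r:=nr/2$. For $r\le s\le r_0$, monotonicity and (21) give
$$\Omega(s)\ge\tfrac12(nr+2c\alpha s)\ge H_r+\alpha s.$$
Otherwise, put $\rho_r:=r/n$ and $H_r:=c\alpha r$. Then $\Omega(s)\ge H_r+\alpha s$ follows from (B) when $\rho_r\le s\le r$, and from (21) when $r\le s\le r_0$.

In both cases $H_r\ge c\alpha r$ and $H_r>2c\alpha\rho_r$. Hence (20) holds with $N_r:=H_r/(2c\rho_r)$, and Step 2 applies. Moreover,
$$N_r\ge n(r)\min\{1/(4c),\ \alpha/2\}\to\infty\quad\text{as }r\downarrow0.$$

Let $x^*\in Df(0;LB^*)$ for some $L\ge0$, and let $M>L+1$. Choose $r'\in(0,r_0]$ such that $N_r\ge M$ for all $r<r'$. For $r\ge r'$, we have $\rho_r\ge\rho':=r'/n(r')$. For these $r$ and $\|y\|\le\rho'/2$, property (P1) gives
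$$\phi_r^\pm(y)\le-\frac{N_r\rho_r}2=-\frac{H_r}{4c}\le-\frac{\alpha r'}4.$$
Consequently, for small $\varepsilon$, only the scenario $0$ and the scenarios with $r<r'$ contribute to (5). By (P3),
$$\langle x^*,d\rangle\le-\alpha\big(1-(L+1)/M\big).$$
Letting $M\to\infty$ gives $\langle x^*,d\rangle\le-\alpha$. This inequality extends to $\operatorname{cl}^*\operatorname{co}Df(0)$, and (ii) follows because $\|d\|=1$. □

**Corollary 4.1** *Let $\dim X\ge2$, and let $\Omega:(0,\infty)\to[0,+\infty]$ be nondecreasing. Consider all problems (UMP) on $X$, together with their points $\bar x\in\operatorname{loc}S^w$, for which $\omega\le\Omega$ near $0$.*

- (i) *For $L\in[0,\infty)$, the conclusion of Theorem 3.1 with $S_j=LB^*$ holds throughout this class if and only if $L\ge\kappa(\Omega)$.*
- (ii) *The supremum of the left side of (16) over this class equals $\delta(\Omega)$.*

**Proof** Combine Remark 2.1(i) and Lemma 2.2 with Theorems 3.1, 3.2 and 4.1. □

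**Remark 4.1** If $\Omega(r)/r\to\infty$ as $r\downarrow0$, then $\kappa(\Omega)=\delta(\Omega)=\infty$. In particular, no Hölder bound with exponent less than one guarantees a rule built from bounded limits. Finite positive residuals also occur. Let $r_n=2^{-n^2}$ and $\Omega=r_n$ on $(r_{n+1},r_n]$. For fixed $\Lambda$ and large $n$, the quotient defining $\delta(\Omega)$ is smallest on this step at $s=r=r_n$, so $\delta(\Omega)=1/2$. Thus the condition $\liminf_{r\downarrow0}\omega(r)/r<\infty$ cannot replace $\kappa(\omega)<\infty$.

## 5 Qualification Conditions and KKT Multipliers

The multipliers of the objectives in (13) may all vanish. To exclude this, we adapt the two conditions of [20, Sect. 4] to the sets (5). Fix a majorant system with $S_j\subseteq\ell B^*$ for all $j$, and let $Q_j$ be given by (15). We use the convention $\ell/\infty=0$.

**Definition 5.1** The *localized Mangasarian–Fromovitz constraint qualification* (LMFCQ) holds at $\bar x$ for this system if
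$$c_0:=\operatorname{dist}\Big(0,\operatorname{co}\bigcup_{i\in I(\bar x)}Q_i\Big)>0.$$

**Theorem 5.1** *Under the assumptions of Theorem 3.1 and the LMFCQ, all multipliers furnished by that theorem satisfy $\sum_{k\in K}\theta_k\ge(1+\ell/c_0)^{-1}>0$.*

**Proof** Put $\theta:=\sum_k\theta_k$. There is nothing to prove if $\theta=1$. Otherwise, (13) gives $0=a^*+(1-\theta)b^*$, where $\|a^*\|\le\theta\ell$ and $b^*\in\operatorname{co}\bigcup_{i\in I(\bar x)}Q_i$. Hence $(1-\theta)c_0\le\theta\ell$. □

**Definition 5.2** The *localized Mangasarian–Fromovitz regularity condition* (LMFRC) holds at $\bar x$ for this system if
$$c_k:=\operatorname{dist}\Big(0,\operatorname{co}\bigcup_{j\in J\setminus\{k\}}Q_j\Big)>0\quad\text{for every }k\in K.$$

**Theorem 5.2** *Under the assumptions of Theorem 3.1 and the LMFRC, all multipliers furnished by that theorem satisfy $\theta_k\ge(1+\ell/c_k)^{-1}>0$ for every $k\in K$.*

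**Proof** If $\theta_k<1$, separate the $k$th term of (13) from the others. As in the preceding proof, $(1-\theta_k)c_k\le\theta_k\ell$. □

**Remark 5.1** The convex hulls in these definitions are weak\* compact, so the conditions say only that they do not contain $0$. In the setting of Corollary 3.2, inclusion (18) shows that the two conditions of [20], read with nets, imply the LMFCQ and the LMFRC, respectively, for the regularized families.

**Example 5.1** Let $X=\mathbb R^2$, $U_1=U_2=\mathbb R$, and
$$f_1(x,u)=-x_1+x_2+ux_2-u^2,\qquad f_2(x,u)=-x_1-x_2+ux_2-u^2.$$
Let the single constraint $g$ be the oscillating family of Example 3.2. None of the three families is uniformly Lipschitz near $\bar x=0$. We have $F_{1,2}(x)=-x_1\pm x_2+x_2^2/4$ and $G(x)=x_1$. Since $F_1+F_2\ge0$ on $C$, the origin belongs to $\operatorname{loc}S^w$.

The singletons $\{(-1,1)\}$, $\{(-1,-1)\}$ and $\{(1,0)\}$ form a majorant system. Each consists of the gradient at $0$ of a worst scenario, so the sets $Q_j$ are these singletons. The LMFRC holds, and (13) is satisfied with $\theta_1=\theta_2=1/4$ and $\lambda=1/2$.

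## 6 Conclusions

Robust FJ conditions without singular terms hold in every Banach space, for arbitrary real-valued scenario functions, as soon as the growth of the worst-case functions satisfies $\kappa(\omega)<\infty$. Limits of norm at most $\kappa(\omega)$ suffice, and they can be confined to any majorant system. In general, the residual of the rule is at most $\delta(\omega)$. In dimension at least two, both numbers are exact for every prescribed nondecreasing growth bound.

One case is not settled here. When $\kappa(\omega)=\infty$ and $\delta(\omega)=0$, Theorem 3.2 places $0$ in the weak\* closed convex hull of all bounded limits. We do not know for which growth bounds this inclusion can always be split into multipliers for the separate sets $\operatorname{cl}^*\operatorname{co}D\varphi_j(\bar x)$.
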